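# Frames for Channels: The Sharp Width of the Wigner Bilinear Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast equivariant networks replace the Clebsch–Gordan tensor product by a sum of pointwise products of signals, and so give up an independent weight for each coupling path. The Wigner bilinear block of DPA4 can recover these weights with two resources: hidden channels, and frames $|k|\le K$ on the rotation group. We determine the rate at which the two are exchanged. For features with $C$ copies of each degree up to $L$, the least number of channels with which one block realizes every real SO(3)-equivariant bilinear layer exactly is $(1+o(1))\Lambda(L,K)C^2$, where $\Lambda$ is an explicit density of coupling paths. The estimate is uniform over $1\le K\le L$ as $C(L+1)\to\infty$. Quadratic layers need half as many channels, and stacking blocks does not lower that total. With all frames, about $L/6$ products carry the roughly $L^3/2$ weights of a single-copy layer, and asymptotically no parameter is wasted. With $K=o(L)$, the width per $C^2$ is about $0.1752\,L^2/(2K+1)$, which exceeds the parameter count by 5.1%. The leading-order number of grid multiplications is smallest at $K=1$, the truncation used in DPA4.

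## 1 Introduction

Equivariant interatomic potentials obtain much of their nonlinearity by coupling spherical tensors. The most general bilinear coupling assigns a weight to every Clebsch–Gordan path and every triple of copies. Its cost has led to layers that expand the features into signals, multiply them on a grid and project the product back [1].

Such a layer loses expressive power in two ways. The first is that some paths may be absent: scalar products on the sphere miss every parity-odd coupling [2]. This is now well understood. Vector signals [3–5] and spin-weighted harmonics [6] restore the missing paths. So does the Wigner bilinear block, introduced by Li et al. in DPA4 [7], which multiplies functions on SO(3).

The second loss is that the path weights are tied together. A single product on the sphere carries $O(L)$ parameters against order $L^3$ weights [2], and arbitrary weights are recovered by summing $O(L^2)$ products [3,4]. The Wigner block offers another resource: its signals have a frame index $k$, whose range can be set anywhere up to $|k|\le L$. In ref. [7] the frames serve to make paths available, and the completeness proof spends a separate product on each coupling. This raises the question of what further frames provide once every path is present. Can they replace hidden channels, and at what rate?

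For scalar features alone, the width needed is the maximal rank of a $C\times C\times C$ tensor. Strassen and Lickteig showed that the generic rank is asymptotic to $C^2/3$ [8,9], and Buczyński and Michałek recently proved the same for the maximal rank [10]. General results do not extend this to the Wigner block. The bound of Blomenhofer and Casarotti [11] assumes an irreducible space of weights. Its error term is the dimension of one product, which for full frames and $C=1$ exceeds the answer by a factor of order $L$. The general passage from generic to all targets loses a factor of two [12].

Here we determine the width asymptotically for every band limit, frame range and multiplicity. The proof has three components:

- **(P1)** an interpolation lemma, showing that nearly every frame of every channel controls a new path weight;
- **(P2)** a balancing lemma, which shares the paths among the two inputs and the output;
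- **(P3)** a cancellation step, which turns spanning of tangent spaces into exact realization of every real layer.

## 2 Results

### 2.1 The block and its width

Let $V_l$ be the real irreducible representation of degree $l$, and let the feature space be $\mathcal H=\bigoplus_{l\le L}V_l\otimes\mathbb R^C$. A *slot* is one of its $C(L+1)$ irreducible summands, and $x_i$ is the component of a feature $x$ in slot $i$.

Fix a frame cutoff $1\le K\le L$, written $k_{\max}$ in ref. [7]. Let $F_l\subset V_l$ be spanned by the real harmonics of orders $|k|\le K$. Its dimension is
$$d(l)=\min(2l+1,\,2K+1).$$

A *channel* is a triple $(a,b,c)$, each entry of which assigns a vector in $F_l$ to every slot of degree $l$. The block with channels $(a^h,b^h,c^h)$, $h=1,\dots,H$, is
$$
\mathcal P(x,y)_z=\sum_{h=1}^{H}\int_{SO(3)}\Big(\sum_i\langle x_i,g\,a^h_i\rangle\Big)\Big(\sum_j\langle y_j,g\,b^h_j\rangle\Big)\,g\,c^h_z\;dg ,
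\tag{1}
$$
where $g$ acts by Wigner matrices and $dg$ is normalized Haar measure. This is the channel-diagonal product of ref. [7] without its scalar gate and SwiGLU branch. The normalizations and linear channel maps are absorbed into $a$, $b$ and $c$.

DPA4 uses this product with two operands in its message–node coupling, and with $x=y$ in its feed-forward network. Accordingly, let $H_{\rm bil}$ be the least $H$ for which every equivariant bilinear map $\mathcal H\times\mathcal H\to\mathcal H$ has the form (1). Let $H_{\rm quad}$ be the least $H$ for which every equivariant homogeneous quadratic map $\mathcal H\to\mathcal H$ has the form $\mathcal P(x,x)$. All parameters are real.

### 2.2 The frame–channel law

A triple of degrees is *admissible* if it satisfies the triangle inequalities. For $S\subset\{0,\dots,L\}$, let $T(S)$ count the ordered admissible triples in $S^3$, and put $d(S)=\sum_{l\in S}d(l)$. Define the *path density*
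$$
\Lambda(L,K)=\max_{S\ne\emptyset}\frac{T(S)}{3\,d(S)} .
\tag{2}
$$

**Theorem 1 (Frame–channel law).** *For all $C$ and $1\le K\le L$, we have $H_{\rm bil}\ge\Lambda(L,K)C^2$. As $C(L+1)\to\infty$, uniformly over $1\le K\le L$,*
$$
H_{\rm bil}=(1+o(1))\,\Lambda(L,K)\,C^2,\qquad H_{\rm quad}=\big(\tfrac12+o(1)\big)\,\Lambda(L,K)\,C^2 .
$$

The theorem covers fixed $L$ with growing multiplicity, $C=1$ with growing $L$, and every regime between them. The upper bounds realize every layer exactly. The lower bounds hold even for arbitrarily accurate approximation of almost every layer. Spreading the channels over several blocks does not lower $H_{\rm quad}$ (Remark S8). The proof is in Supplementary Section S-1.

### 2.3 Full and truncated frames

The density has closed forms at both ends of the frame range (Proposition S9). With all frames,
$$
\Lambda(L,L)=\frac{(L+1)^2+1}{6(L+1)} .
\tag{3}
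$$
For $L\to\infty$ with $K=o(L)$,
$$
\Lambda(L,K)\sim\frac{\theta L^2}{2K+1},\qquad \theta=\max_{1/2\le x\le1}\Big(\frac1{6x}-(1-x)^2\Big)\approx0.1752 .
\tag{4}
$$

Since $d(l)/(2K+1)$ does not increase with $K$, the product $(2K+1)\Lambda(L,K)$ does not decrease. For large $L$ it rises from about $\theta L^2$ to about $L^2/3$. The number of channels times the number of frames is therefore constant to within a factor of two across the whole range.

**Table 1. Path densities at the band limits of the DPA4 models.**

| $L$ | Admissible triples | $\Lambda(L,1)$ | $\Lambda(L,L)$ | Relative grid costᵃ |
|---|---|---|---|---|
| 1 | 5 | 5/12 | 5/12 | 1.00 |
| 2 | 15 | 5/7 | 5/9 | 1.36 |
| 3 | 34 | 17/15 | 17/24 | 1.56 |
| 4 | 65 | 5/3 | 13/15 | 1.69 |
| 5 | 111 | 37/16 | 37/36 | 1.78 |
| large | $\sim L^3/2$ | $\sim\theta L^2/3$ | $\sim L/6$ | 2.14 |

ᵃ Full frames relative to $K=1$, namely $(3L+1)\Lambda(L,L)\big/\big(4\Lambda(L,1)\big)$.

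### 2.4 Parameter and quadrature cost

With full frames, the maximum in (2) is attained by the set of all degrees. A block of minimal width then has asymptotically as many parameters as the layer has weights. With $K=o(L)$ the ratio tends instead to $6\theta\approx1.051$. The reason is that roughly the lowest tenth of the degrees lie on too few paths to use all their parameters.

The grid cost favors the opposite choice. The exact quadrature of ref. [7] crosses a fixed spherical rule with $3K+1$ angles. The leading-order number of pointwise multiplications is thus proportional to
$$(3K+1)\Lambda=\frac{3K+1}{2K+1}\cdot(2K+1)\Lambda ,$$
which is strictly increasing in $K$ for every $L$. The cutoff $K=0$ cannot realize the parity-odd paths at any width, so $K=1$ is the cheapest cutoff that reaches every layer.

The reference configuration of ref. [7] has $C=64$, $L=4$, $K=1$ and $H=192$. The dimension count (S4), applied to all five degrees, gives $H_{\rm quad}\ge3393$. Its bilinear part therefore has less than 6% of the width of a general quadratic layer.

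## 3 Discussion

Frames beyond $|k|\le1$ open no new path, but they replace channels almost in proportion to their number. With all frames, the number of products needed for an arbitrary single-copy layer falls from order $L^2$ to $(1+o(1))L/6$. Restricting to channel-diagonal products then costs asymptotically nothing in parameters. Full frames minimize the parameter count, while $K=1$ minimizes the number of grid multiplications.

The upper bounds are asymptotic, and we give no rate of convergence. The construction uses generic choices and cancellation between large terms, so it says nothing about conditioning or training. The grid comparison counts pointwise multiplications and omits the linear transforms. Whether the same widths suffice for well-conditioned representations remains open.

## 4 Methods

### 4.1 Path weights

The two inputs and the output are the three *sides*, each with its own copy of the slots. A *path* is a triple $(i,j,z)$ of slots, one from each side, with admissible degrees. A *box* is the set of paths whose slots lie in three prescribed subsets.

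For an admissible triple of degrees, let $\tau$ be the invariant trilinear form of unit norm, which is unique up to sign. Every equivariant bilinear map $B$ has a unique expansion over the paths,
$$\langle B(x,y),w\rangle=\sum_{(i,j,z)}W_{ijz}\,\tau(x_i,y_j,w_z).$$
Haar averaging is the orthogonal projection onto invariants. Hence
$$\int\langle x,ga\rangle\langle y,gb\rangle\langle w,gc\rangle\,dg=\tau(a,b,c)\,\tau(x,y,w)$$
for admissible degrees, and the integral vanishes otherwise. The block (1) therefore has weights
$$
W=\sum_{h}\Phi(a^h,b^h,c^h),\qquad \Phi(a,b,c)_{ijz}=\tau(a_i,b_j,c_z).
\tag{5}
$$
This description treats the three sides alike.

When $x=y$, the paths $(i,j,z)$ and $(j,i,z)$ with $i\ne j$ contribute to one term. The coefficients of these terms are independent coordinates on the space of quadratic maps. A channel contributes to the coefficient of $\tau(x_i,x_j,w_z)$ the $(i,j,z)$ entry of
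$$
\Phi^+(a,b,c)=\Phi(a,b,c)+\Phi(b,a,c).
\tag{6}
$$

### 4.2 Scales

We write
$$n=L+1,\qquad N=Cn,\qquad D=2K+1,\qquad U=N^2/D .$$
For a slot $z$ of degree $l$, put $d(z)=d(l)$. Since $D<2n$,
$$
U>\frac{CN}{2},\qquad \min(2l+1,n)\le\frac{2n}{D}\,d(l).
\tag{7}
$$
Given $l$ and a second degree, at most $\min(2l+1,n)$ third degrees are admissible. There are $(n^3+n)/2$ admissible triples in all (Section S-2). It follows that
$$
T(S)\le\frac{2n}{D}\,|S|\,d(S),\qquad \frac{n^2}{6D}\le\Lambda\le\frac{2n^2}{3D}.
\tag{8}
$$
Thus $\Lambda C^2$ has order $U$, and $o(U)$ channels are negligible.

### 4.3 Generic spanning

A family of vectors *spans* a set $E$ of paths if its restrictions span $\mathbb C^{E}$. The *tangent space* at a channel $(a,b,c)$ is generated by
$$\Phi(\dot a,b,c),\qquad\Phi(a,\dot b,c),\qquad\Phi(a,b,\dot c),$$
where the dotted arguments are arbitrary.

Spanning statements are proved with complex parameters. Each says that some minor is nonzero. If it holds for one choice of parameters, it therefore holds *generically*, meaning on a nonempty Zariski-open set. Finitely many such statements hold together at a real point, where the vectors also span over $\mathbb R$.

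The partition into boxes follows the induction used for Segre varieties [8,9,13], and the rescaling in Lemma S3 follows the tropical method of Draisma [14]. Counting dimensions on subsets is standard in matrix completion [15]. Component (P3) is a regular decomposition of zero, the device used for scalar tensors in ref. [10], and no novelty is claimed for that principle.

---

# Supplementary Information

## S-1 Proof of the frame–channel law

### S-1.1 Two standard lemmas

Let $e_k$ be the complex weight basis of $V_l$. Up to a nonzero constant, $\tau(e_\alpha,e_\beta,e_k)$ is the Wigner $3j$ symbol, and it vanishes unless $\alpha+\beta+k=0$ [16]. For admissible $(l_1,l_2,l_3)$ put $K_r=\min(K,l_r)$, so that $K_3\le K_1+K_2$.

For $|k|\le K_3$, define
$$u_k(\alpha)=\tau(e_\alpha,e_{-k-\alpha},e_k),\qquad J_k=\{\alpha\in\mathbb Z:\ |\alpha|\le K_1,\ |k+\alpha|\le K_2\}.$$
The interval $J_k$ has
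$$
|J_k|=\min\big(2K_1+1,\ 2K_2+1,\ K_1+K_2-|k|+1\big)\ge1 .
\tag{S1}
$$

**Lemma S1 (Nonvanishing).** *The function $u_k$ has no two consecutive zeros on $J_k$ and is not identically zero there. Hence the functionals $\tau(a,b,\cdot)$, with $a\in F_{l_1}$ and $b\in F_{l_2}$, span $F_{l_3}^*$.*

*Proof.* On the interval $I=\{\alpha:|\alpha|\le l_1,\ |k+\alpha|\le l_2\}$, the numbers $u_k(\alpha)$ are the coordinates of a nonzero weight vector of $V_{l_3}\subset V_{l_1}\otimes V_{l_2}$. They form an eigenvector of the Casimir operator, which is tridiagonal with nonzero off-diagonal entries. Such a vector cannot vanish at two consecutive points or at an endpoint of $I$.

This settles the case $|J_k|\ge2$. The set $J_k$ is the intersection of $I$ with $\{|\alpha|\le K,\ |k+\alpha|\le K\}$, an interval of at least $K+1\ge2$ points. If $J_k$ is a single point, that point is therefore an endpoint of $I$. So every coordinate functional on $F_{l_3}$ is a multiple of some $\tau(e_\alpha,e_{-k-\alpha},\cdot)$ with $\alpha\in J_k$. ∎

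**Lemma S2 (Local independence; see ref. [17]).** *Let $\phi_1,\dots,\phi_q$ be linear maps between two complex vector spaces. If every nontrivial linear combination has rank at least $q$, then $\phi_1(b),\dots,\phi_q(b)$ are independent for some $b$.*

*Proof.* Choose $b$ to maximize the dimension $r$ of their span $Z$, with basis $\phi_1(b),\dots,\phi_r(b)$, say. If $r<q$, some nontrivial combination $\phi$ has $\phi(b)=0$. Its rank exceeds $r$, so $\phi(b')\notin Z$ for some $b'$. For small $t\ne0$, the values of $\phi_1,\dots,\phi_r,\phi$ at $b+tb'$ are independent, contradicting maximality. ∎

### S-1.2 Interpolation with one free operand

The next lemma is component (P1). It is stated for the output side and holds equally for the other two.

**Lemma S3 (Interpolation).** *For every $\varepsilon\in(0,1)$ the following holds whenever $N\ge N_0(\varepsilon)$. Let $z$ be an output slot of degree $l$, and let $P$ be any set of pairs $(i,j)$ that form paths with $z$. There are at most $|P|/d(l)+\varepsilon U$ choices $(a^h,b^h)$ such that the vectors*
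$$\big(\tau(a^h_i,b^h_j,c)\big)_{(i,j)\in P},\qquad c\in F_l,$$
*together span $\mathbb C^P$.*

*Proof.* Put $d=d(l)$. Call $Q\subset P$ *free* if, for some $(a,b)$, the functionals $\tau(a_i,b_j,\cdot)\in F_l^*$ with $(i,j)\in Q$ are independent. Equivalently, one choice $(a,b)$ spans $\mathbb C^Q$.

*Step 1 (concatenating free sets).* Order $P$ by an injective integer function of the form $\varphi(i,j)=\varphi_1(i)+\varphi_2(j)$. We claim that if $P$ splits into $m$ consecutive free segments, then $m$ choices suffice.

Suppose the earlier choices span an initial part $P'$, and let $Q$ be the next segment. Form a square matrix with columns $P'\cup Q$. Take $|P'|$ earlier vectors that are independent on $P'$, and $|Q|$ vectors from a new choice that are independent on $Q$. In the new choice, replace $a_i$ by $t^{\varphi_1(i)}a_i$ and $b_j$ by $t^{\varphi_2(j)}b_j$. In the Laplace expansion along the new rows, the column set $Q$ alone gives the highest power of $t$, and its coefficient is nonzero. The determinant is therefore nonzero for some $t$, and the claim follows by induction.

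*Step 2 (diagonals).* Number the slots $0,\dots,N-1$ by nondecreasing degree. Order $P$ lexicographically by $(i-j,\,i)$, which is an order of the required form.

Pairs on one diagonal $i-j=\mathrm{const}$ involve disjoint variables $a_i,b_j$. By Lemma S1, each can be given a functional outside any prescribed proper subspace. Any $d$ or fewer of them therefore form a free set. Since $|i-j|<C(l+1)$ on $P$, we need at most $|P|/d+2C(l+1)$ segments.

This proves the lemma unless $2C(l+1)>\varepsilon U$. In that case (7) gives $l+1>\varepsilon N/4$, and $C(l+1)\le N$ gives $D>\varepsilon N/2$. We may thus assume
$$
C<4/\varepsilon,\qquad \varepsilon N/4<d\le D<2N .
\tag{S2}
$$

*Step 3 (adding a tile).* Fix constants
$$\gamma=\varepsilon^2/64,\qquad p=\lceil16/\varepsilon\rceil,\qquad l_0\in\mathbb N\ \text{ with }\ l_0>2p+32p^2/(\gamma\varepsilon).$$
For large $N$, (S2) gives $K\ge l_0$ and $\gamma d\ge4l_0$. A *tile* is the set of pairs in $P$ with given values of $\lfloor i/p\rfloor$ and $\lfloor j/p\rfloor$. It is *regular* if all slots in its pairs have degree at least $l_0$.

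We claim that for a regular tile $B$ and a subspace $Z\subset F_l^*$ of codimension at least $\gamma d$, the functionals of $B$ can be made independent modulo $Z$.

The subspaces $Z$ for which this is possible form an open subset of the Grassmannian. That subset is invariant under $e_k\mapsto t^ke_k$, because this action preserves $\tau$ and the frame spaces. As $t\to0$, any subspace tends to one spanned by coordinate functionals. We may therefore assume that $Z$ is of this kind.

Reduction modulo $Z$ is then restriction to at least $\gamma d$ basis vectors $e_k$. Discard those with $|k|>\min(K,l)-l_0$, and call the remaining set of indices $M$. Then
$$|M|\ge\gamma d/2,\qquad D/|M|<16/(\gamma\varepsilon).$$

Fix $(i,j)\in B$. By (S1), $|J_k|\ge l_0+1$ for each $k\in M$. By Lemma S1, at least $l_0|M|/2$ pairs $(\alpha,k)$ satisfy $k\in M$, $\alpha\in J_k$ and $u_k(\alpha)\ne0$. Call $\alpha$ *rich for $(i,j)$* if it occurs in at least $p^2$ of these pairs. There are at least $p$ rich values, since otherwise the number of pairs would be at most $p|M|+p^2D<l_0|M|/2$.

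Now fix $j$. For the at most $p$ indices $i$ with $(i,j)\in B$, choose distinct rich values $\alpha_i$ and set $a_i=e_{\alpha_i}$. Consider a nontrivial combination
$$
b_j\longmapsto\sum_i t_i\,\big(\tau(a_i,b_j,e_k)\big)_{k\in M}.
\tag{S3}
$$
Its matrix, indexed by the weight $\beta$ of $b_j$ and by $k$, is supported on the antidiagonals $\beta+k=-\alpha_i$. Take the largest $\alpha_i$ with $t_i\ne0$. The rows and columns through $p^2$ nonzero entries of its antidiagonal form a triangular invertible submatrix. So (S3) has rank at least $p^2$.

The condition that every nontrivial combination has rank at least $p^2$ is Zariski-open in $(a_i)$, because $(t_i)$ ranges over a projective space. One choice of $(a_i)$ thus works for all $j$ in the tile.

Finally, choose the $b_j$ one at a time. Modulo the at most $p(p-1)$ functionals already chosen, every combination (S3) still has rank at least $p$. Lemma S2 supplies the next $b_j$. This proves the claim.

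*Step 4 (diagonals of tiles).* Order $P$ lexicographically by
$$\big(\lfloor i/p\rfloor-\lfloor j/p\rfloor,\ \lfloor i/p\rfloor,\ i,\ j\big).$$
This order again has the form required in Step 1. Tiles on one diagonal involve disjoint variables. Along each diagonal, add regular tiles to the current segment, and close the segment as soon as it has more than $(1-\gamma)d$ pairs. Each such segment is free by Step 3.

At an irregular tile, close the current segment and make each pair of the tile its own segment. At most $2C^2l_0^2$ pairs in $P$ contain a slot of degree below $l_0$. By (S2), irregular tiles therefore add $O_\varepsilon(1)$ segments. Using $|P|/d\le4N/\varepsilon$, the total is at most
$$
\frac{|P|}{(1-\gamma)d}+2\Big\lceil\frac Np\Big\rceil+O_\varepsilon(1)\le\frac{|P|}{d}+\frac{\varepsilon N}{4}+O_\varepsilon(1).
$$
Since $U>N/2$, the lemma follows. ∎

**Corollary S4 (Filling a box).** *Let $P_z$ be the set of paths of a given box that pass through its slot $z$ on a chosen side. Any real weights supported on the box are realized exactly by $\max_z|P_z|/d(z)+o(U)$ channels.*

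*Proof.* Take the side to be the output. Choose generic real $a^h,b^h$ supported on the input sets of the box. For each output slot $z$ of the box, Lemma S3 lets us solve the linear system for the vectors $c^h_z$. Set all other components to zero. ∎

### S-1.3 Sharing the paths among three operands

Corollary S4 uses the parameters of one side only. Component (P2) uses all three.

Let $E$ be a set of paths and $Y$ a set of *active* slots. We call $E$ *$(m_1,m_2,m_3)$-spanned* if it is spanned by three families:

- $\Phi(\dot a,b,c)$ for $m_1$ choices of $(b,c)$;
- $\Phi(a,\dot b,c)$ for $m_2$ choices of $(a,c)$;
- $\Phi(a,b,\dot c)$ for $m_3$ choices of $(a,b)$.

All choices are generic and independent of one another. The dotted arguments range over vectors supported on $Y$. Two rules follow from this definition.

*Addition.* Split the output slots into two sets, dividing $E$ into $E'$ and $E''$. If these are $(m_1',m_2',m_3)$-spanned and $(m_1'',m_2'',m_3)$-spanned, then $E$ is $(m_1'+m_1'',\,m_2'+m_2'',\,m_3)$-spanned. To see this, restrict every $c$ and $\dot c$ to the relevant set of output slots. The same $m_3$ generic choices $(a,b)$ serve both parts.

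*Elimination.* Let $E=E'\sqcup E''$. Suppose both parts are $(m_1,m_2,m_3)$-spanned, and $E''$ needs only active slots that lie on no path of $E'$. Then $E$ is $(m_1,m_2,m_3)$-spanned, because the vectors used for $E''$ vanish on $E'$.

From now on we work along a sequence of triples $(L,K,C)$ with $N\to\infty$. A *pattern* consists of the following data, independent of $N$:

- a finite set of *classes* on each side;
- a set $\mathcal E$ of triples of classes, one from each side;
- numbers $\mu_v,\delta_v\ge0$ for each class $v$, and $\eta_1,\eta_2,\eta_3\ge0$ for the sides.

Write $\eta_v$ for the number attached to the side of $v$. The pattern is *balanced* if, for every $\mathcal F\subset\mathcal E$,
$$
\sum_{(u,v,w)\in\mathcal F}\mu_u\mu_v\mu_w\ \le\sum_{v\text{ occurring in }\mathcal F}\eta_v\delta_v\mu_v .
\tag{B}
$$

A *realization* assigns to the classes disjoint sets $X_v$ of slots on the proper sides, with $|X_v|\le(1+o(1))\mu_vN$ and $d(z)\ge\delta_vD$ for $z\in X_v$. Its paths are those in the boxes indexed by $\mathcal E$. Its active slots are those in classes with $\delta_v>0$.

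**Lemma S5 (Balancing).** *The paths of every realization of a balanced pattern are $(m_1,m_2,m_3)$-spanned with $m_r\le(\eta_r+o(1))U$.*

*Proof.* We induct on $|\mathcal E|$ plus the number of positive $\eta_r$. Classes with $\mu_v=0$ are empty, so we delete them and their triples. We also delete classes occurring in no triple. The case $\mathcal E=\emptyset$ is trivial.

*Step 1 (one side).* Suppose at most one $\eta_r$ is positive, say $\eta_1=\eta_2=0$. Apply (B) to all triples through an output class $w$. This gives $\sum\mu_u\mu_v\le\eta_3\delta_w$, so $\delta_w>0$. Each $z\in X_w$ is active and lies on at most $(\eta_3\delta_w+o(1))N^2$ paths. By Lemma S3, $(\eta_3+o(1))U$ generic choices span the paths through $z$. The same choices serve every $z$.

*Step 2 (reduction to extreme rays).* Otherwise assume, by symmetry, that $\eta_1,\eta_2>0$. Let there be $q\ge1$ output classes. Regard their masses $\mu_w$, together with $\eta_1$ and $\eta_2$, as $q+2$ variables, and hold all other data fixed.

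Every inequality (B) is linear and homogeneous in these variables. The nonnegative solutions thus form a pointed polyhedral cone. Write the given point as a finite sum of points on extreme rays, and split each output set $X_w$ in the corresponding proportions. By the addition rule, it suffices to treat a point on an extreme ray.

*Step 3 (splitting at a tight set).* If a coordinate of this point vanishes, the induction hypothesis applies. Otherwise at least $q+1\ge2$ linearly independent inequalities (B) are equalities. Hence equality holds for some $\mathcal F$ with $\emptyset\ne\mathcal F\ne\mathcal E$.

We split as in the usual proof of Hall's marriage theorem. The pattern restricted to $\mathcal F$ is balanced. On $\mathcal E\setminus\mathcal F$, replace $\delta_v$ by zero for every class occurring in $\mathcal F$. This pattern is balanced too: for $\mathcal G\subset\mathcal E\setminus\mathcal F$, subtract the equality for $\mathcal F$ from the inequality for $\mathcal F\cup\mathcal G$. Both patterns have fewer triples. The induction hypothesis and the elimination rule complete the proof. ∎

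### S-1.4 From spanning to exact realization

Lemma S5 uses independent choices for the three sides. The next lemma obtains them from one set of channels.

**Lemma S6 (Decoupling).** *Partition each of the three slot sets of a box into $s\ge2$ parts. Suppose each of the $s^3$ sub-boxes is $(m_0,m_0,m_0)$-spanned. Then the tangent spaces at $s^3\lceil m_0/(s-1)\rceil$ generic channels span the box.*

*Proof.* For each sub-box take $\lceil m_0/(s-1)\rceil$ generic channels supported on its three parts. Fix a sub-box $(u,v,w)$. The channels of the sub-boxes $(u',v,w)$ with $u'\ne u$ supply at least $m_0$ generic choices $(b,c)$. With $\dot a$ supported on part $u$, the resulting tangent vectors are supported on $(u,v,w)$.

The sub-boxes $(u,v',w)$ with $v'\neq v$ and $(u,v,w')$ with $w'\neq w$ supply the other two families. The three families come from different channels, so they span $(u,v,w)$. This holds for all sub-boxes at once. Spanning at these special channels implies spanning at generic ones. ∎

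Component (P3) now gives all real weights.

**Lemma S7 (Cancellation).** *Let $s$ be a power of two, and partition each slot set of a box into $s$ parts. Suppose each sub-box is spanned by the tangent spaces at $m$ generic channels. Then all real weights supported on the box are realized exactly by $(s^2+s)m$ channels.*

*Proof.* Index the parts by the group $\Gamma=(\mathbb Z/2)^{\log_2s}$, and write $a[u]$ for the restriction of $a$ to part $u$. Choose real channels $(a^h,b^h,c^h)$, $h\le m$, supported on the box and generic for every sub-box. Consider the $s^2m$ channels
$$(a^h[u],\,b^h[v],\,c^h[w]),\qquad u+v+w=0,$$
and let $W_0$ be the sum of their weights.

Any two of $u,v,w$ determine such a channel. Their tangent spaces therefore contain, for *every* $(u,v,w)\in\Gamma^3$, the vectors
$$\Phi(\dot a[u],b^h[v],c^h[w]),\quad\Phi(a^h[u],\dot b[v],c^h[w]),\quad\Phi(a^h[u],b^h[v],\dot c[w]).$$
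These vectors are supported on the sub-box $(u,v,w)$ and span it. By the submersion theorem, $s^2m$ real channels realize a neighborhood of $W_0$ among the weights supported on the box.

For a character $\chi:\Gamma\to\{\pm1\}$, put $a_\chi=\sum_u\chi(u)a[u]$, and define $b_\chi,c_\chi$ likewise. Orthogonality of characters gives
$$W_0=\frac1s\sum_{h,\chi}\Phi(a^h_\chi,b^h_\chi,c^h_\chi),$$
so $W_0$ itself needs only $sm$ channels. Any target equals $t^{-1}(W_0+tW)-t^{-1}W_0$, where $W$ is its weight vector. Taking $t\neq0$ small proves the lemma. ∎

### S-1.5 Proof of Theorem 1

*Step 1 (lower bounds).* The $C^3T(S)$ weights whose degrees all lie in $S$ depend polynomially on $3HC\,d(S)$ parameters. Hence $H_{\rm bil}\ge\Lambda C^2$.

At most $C^2|S|^2$ of these paths have $i=j$. The same count for the coordinates (6) gives
$$
H_{\rm quad}\ge\frac{C^2T(S)-C|S|^2}{6\,d(S)} .
\tag{S4}
$$
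Since $d(l)\ge(2l+1)D/(2n)$, we have $d(S)\ge|S|^2D/(2n)$. Thus
$$H_{\rm quad}\ge\tfrac12\Lambda C^2-\frac{N}{3D}=\tfrac12\Lambda C^2-o(U).$$
Below either bound, the realizable maps and their limits lie in a proper algebraic subset, which has measure zero.

*Step 2 (three sets of degrees).* Let $T(S_1,S_2,S_3)$ count the admissible triples in $S_1\times S_2\times S_3$. We claim that
$$
T(S_1,S_2,S_3)\le\Lambda\,\big(d(S_1)+d(S_2)+d(S_3)\big).
\tag{S5}
$$
Let $\Lambda'$ be the best constant in this inequality. The function $T(S_1,S_2,S_3)-\Lambda'\sum_rd(S_r)$ is nonpositive and supermodular, so its zeros are closed under componentwise union. They are also closed under permutation of the sides. Some nonempty zero therefore has $S_1=S_2=S_3$, which gives $\Lambda'=\Lambda$.

*Step 3 (removing low degrees).* For the upper bounds, it suffices to find a subsequence of any given sequence along which they hold. By (8), we may assume $\Lambda D/n^2\to\lambda\in[\frac16,\frac23]$, so that $\Lambda C^2\sim\lambda U$. We may also assume that either $(L,K)$ is constant or $L\to\infty$.

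Fix $\gamma\in(0,1)$. Call a degree or slot *low* if its degree is below $\lfloor\gamma n\rfloor$, and *high* otherwise. Each side has at most $\gamma N$ low slots, and high slots satisfy $d(z)\ge\gamma D/2$.

The paths containing a low slot split into three boxes, each having one side restricted to low slots. Apply Corollary S4 on a different side. A slot of degree $l$ there lies on at most $\gamma NC\min(2l+1,n)$ paths of the box. By (7), arbitrary weights on all these paths cost at most $(6\gamma+o(1))U$ channels.

*Step 4 (a balanced pattern for the high paths).* We show that the high paths realize a balanced pattern with $\eta_1=\eta_2=\eta_3=\eta:=\lambda+\gamma$.

If $(L,K)$ is constant, take one class for each high degree $l$, with $\mu=1/n$ and $\delta=d(l)/D$. Let $\mathcal E$ consist of the admissible triples. Then (B) follows from (S5).

If $L\to\infty$, divide the high degrees into $r\ge2$ intervals of nearly equal length, and take one class for each, with $\mu=(1-\gamma)/r$. Let $\mathcal E$ consist of the triples of intervals that contain an admissible triple. Pass to a subsequence on which $\mathcal E$ is constant and the minimum of $d(l)/D$ on each interval converges, say to $\delta^*_v\ge\gamma/2$.

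Put $\delta_v=(1-1/r)\delta_v^*$. Since $d(l')/d(l)\le(2l'+1)/(2l+1)$ for $l'\ge l$, on interval $v$ we eventually have
$$\delta_vD\le d(l)\le\big(1+O(1/(\gamma r))\big)\,\delta_vD .$$

Given $\mathcal F\subset\mathcal E$, let $S_1,S_2,S_3$ be the unions of its intervals on the three sides. An inadmissible triple covered by $\mathcal F$ violates a triangle inequality by only $O(n/r)$. There are thus $O(n^2/r)\,|S_1|$ such triples. The admissible ones are bounded by (S5). Dividing by $n^3$ and passing to the limit gives
$$
\sum_{(u,v,w)\in\mathcal F}\mu_u\mu_v\mu_w\le\big(\lambda+O(1/(\gamma r))\big)\sum_{v\text{ occurring in }\mathcal F}\delta_v\mu_v ,
$$
with an absolute implied constant. For a large fixed $r$, this is (B).

*Step 5 (bilinear layers).* Fix a power of two $s\ge2$. Divide the high slots into $s$ parts, and each part into $s$ subparts, so that every class is shared as equally as possible among the $s^2$ subparts. Use the same division on all sides.

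Each box of three subparts realizes the pattern of Step 4 with $\mu$ replaced by $\mu/s^2$ and $\eta$ by $\eta/s^4$. This rescaling preserves (B). By Lemmas S5 and S6, each box of three parts is spanned by the tangent spaces at
$$
m\le\frac{(\eta+o(1))\,U}{s(s-1)}
\tag{S6}
$$
generic channels. Lemma S7 and Step 3 now give
$$\limsup\frac{H_{\rm bil}}U\le\frac{s+1}{s-1}(\lambda+\gamma)+6\gamma .$$
Since $s$ can be arbitrarily large and $\gamma$ arbitrarily small, the bilinear estimate follows.

*Step 6 (quadratic layers).* Keep the parts of Step 5, index them by $\Gamma$ as in Lemma S7, and order $\Gamma$ arbitrarily. Let $E'$ be the set of high paths whose input slots lie in parts $u<v$. For generic real $a^h,c^h$, $h\le m$, supported on the high slots, take the $ms(s+1)/2$ channels
$$(a^h[u],\,a^h[v],\,c^h[u+v]),\qquad u\le v .$$
Because $\Phi^+$ is symmetric in its first two arguments, we may label these by unordered pairs $\{u,v\}$.

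Fix a box $(u,v,w)$ with $u<v$, and make three variations:

- in channel $\{v,v+w\}$, keep $a^h[v]$ and vary the other input argument within part $u$;
- in channel $\{u,u+w\}$, keep $a^h[u]$ and vary the other input argument within part $v$;
- in channel $\{u,v\}$, vary the output argument within part $w$.

On $E'$, the resulting derivatives of $\Phi^+$ are supported on this box. They form the tangent spaces at $(a^h[u],a^h[v],c^h[w])$. These channels are generic for the box because $u\ne v$, so the derivatives span it.

As in Lemma S7, the base value on $E'$ equals $\frac1{2s}\sum_{h,\chi}\Phi^+(a^h_\chi,a^h_\chi,c^h_\chi)$ and can be cancelled with $sm$ channels. Thus $ms(s+3)/2$ channels match any quadratic map in all its coordinates on $E'$.

The difference from the target involves only paths with a low slot and high paths with both inputs in one part. Step 3 handles the former. The latter form $s$ boxes. By Corollary S4 and $d(z)\ge\gamma D/2$, each costs at most $(2/(\gamma s^2)+o(1))U$ channels. With (S6),
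$$\limsup\frac{H_{\rm quad}}U\le\frac{s+3}{2(s-1)}(\lambda+\gamma)+6\gamma+\frac2{\gamma s}.$$
Taking $\gamma$ small and then $s$ large completes the proof. ∎

**Remark S8 (Depth does not help).** Consider a network of blocks $\mathcal P(x,x)$ with frame cutoff $K$, joined by equivariant affine maps and residual connections. Its hidden multiplicities and band limits may be arbitrary. If it has $H$ channels in total, then the degree-two part of its output is a single block with $H$ channels.

To prove this, induct along the network and expand the two signals of a channel by degree in the input, as $f_0+f_1+f_2+\cdots$ and $f_0'+f_1'+f_2'+\cdots$. Equivariance makes $f_0$ and $f_0'$ constant on the group. Equivariant linear maps only mix copies of one degree, so $f_1$ and $f_1'$ have the form allowed in (1).

The degree-two part of the product is $f_1f_1'+f_0f_2'+f_0'f_2$. The first term is one new channel. After projection, the other two are equivariant linear images of earlier degree-two parts, and they only change the output vectors of earlier channels. Realizing all quadratic layers therefore takes $H_{\rm quad}$ channels at any depth.

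## S-2 Evaluation of the path density

Put
$$t(m)=m^3-3\binom{2m-n+1}{3},$$
where the binomial coefficient is zero if its upper entry is below $3$.

**Proposition S9 (Closed forms).** *Equations (3) and (4) hold, and*
$$
\Lambda(L,1)=\max_{1\le m\le L}\ \max\Big\{\frac{t(m)}{9m},\ \frac{t(m)+3m+1}{9m+3}\Big\}.
$$

*Proof.* *Step 1 (full frames).* Here $d(l)=2l+1$. The number of admissible triples with first entry $l$ is $(2l+1)n-\frac32l(l+1)$. The number with largest entry $l$ is $1+\frac32l(l+1)$.

Let each admissible triple give mass $\frac16$ to each of its three entries, and a further $\frac12$ to its largest degree. Degree $l$ then receives $\frac12\big((2l+1)n+1\big)$ in total. Hence
$$
T(S)\le\tfrac12\big(n\,d(S)+|S|\big).
\tag{S7}
$$
For the set of all degrees, equality holds, with $T=(n^3+n)/2$ and $d=n^2$.

If $L\notin S$, apply (S7) with $n-1$ in place of $n$. Since $|S|\le d(S)$, this gives $T(S)\le\frac12n\,d(S)$.

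If $L\in S$, each $l\notin S$ yields three permutations of $(l,L,L)$. They lie outside $S^3$, yet each gives mass $\frac56$ to $L$. We may therefore subtract $\frac52(n-|S|)$ from the right side of (S7). Also $d(S)\ge n^2-2n(n-|S|)$, which gives $|S|\le d(S)/n+(n-|S|)$.

In both cases $T(S)\le\frac12(n+1/n)\,d(S)$, which proves (3).

*Step 2 (compression).* Let $|S|=m$. The increasing bijection from $S$ onto $\{n-m,\dots,L\}$ lowers no element and increases no difference. It therefore preserves admissibility. In that interval, each of the three triangle inequalities fails for exactly $\binom{2m-n+1}{3}$ triples, and no two fail together. So $T(S)\le t(m)$, with equality for the interval.

For $K=1$, a set of $m$ positive degrees has $d(S)=3m$. Adjoining degree $0$ adds $1$ to $d(S)$ and $3m+1$ to $T(S)$. The set $\{0\}$ has ratio $\frac13<\frac5{12}$ and is never optimal. This gives the formula for $\Lambda(L,1)$.

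*Step 3 (few frames).* By (8), a maximizer in (2) has $|S|\ge n/4$. Moreover $D(|S|-K)\le d(S)\le D|S|$. For $K=o(L)$, Step 2 therefore gives
$$
\frac{D\Lambda}{n^2}\longrightarrow\max_{1/4\le x\le1}\frac{x^3-\frac12\max(2x-1,0)^3}{3x}.
$$
For $x\le\frac12$ the quotient is at most $\frac1{12}$. For $x\ge\frac12$ it equals $\frac1{6x}-(1-x)^2$. The maximum is attained at the root $x\approx0.8963$ of $12x^2(1-x)=1$, which proves (4). ∎
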